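\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\bfseries\large Sharp Minimax Estimation of High-Dimensional\\
Gaussian KL-Unbalanced Optimal Transport\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
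We determine how accurately Gaussian Kullback--Leibler unbalanced optimal transport (KL-UOT) can be estimated from two samples of sizes $n_0,n_1$ in dimension $p$. The population covariances are arbitrary positive-definite matrices, and the marginal penalties $\tau_0,\tau_1$ may be unequal and may depend on $p$. We write the covariance action as a signed mixture of log-determinants and debias each determinant coefficient by coefficient. The resulting estimator has an asymptotically Gaussian error, centered at zero and with explicit variance, and it is locally minimax at every covariance pair. The minimax mean squared error over all pairs is finite exactly when $n=\min(n_0,n_1)\ge p$. If $n\to\infty$ and $p/n$ stays bounded away from one, it is asymptotic to
\[
\frac{\max(\tau_0,\tau_1)^2}{2}\,\log\frac{n_0n_1}{(n_0-p)(n_1-p)}.
\]
For a fixed ratio of penalties, estimating the transported mass between two unknown Gaussian laws to accuracy $\varepsilon$ takes $\Theta(p/\varepsilon+1/\varepsilon^2)$ observations.
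\end{abstract}

{\small\noindent\textbf{Keywords.} Gaussian unbalanced optimal transport; minimax risk; asymptotic efficiency; sample covariance matrices; random determinants.\par}

\section{Introduction}

A transport cost between Gaussian laws depends on two covariance matrices, which in practice are known only through samples. If the dimension $p$ is proportional to the sample sizes, substituting sample covariances typically creates a bias of order $p$. For the Bures--Wasserstein cost
\[
d_B^2(\Sigma_0,\Sigma_1)=\tr\Sigma_0+\tr\Sigma_1-2\tr(\Sigma_1^{1/2}\Sigma_0\Sigma_1^{1/2})^{1/2},
\]
Tiomoko and Couillet~\cite{TC} reduced the error to $o(p)$. Chen, Li, Tian and Zhu~\cite{CLTZ} found the optimal order of the sample complexity when one law is known, and Odunlami~\cite{Od} constructed an unbiased estimator from samples of size at least $2p+1$. Consistent corrections also exist for spectral functions of $\Sigma_0^{-1}\Sigma_1$~\cite{CTZM} and, with a central limit theorem, for sums of terms $\tr f(\Sigma_0)g(\Sigma_1)$~\cite{PMG}. Optimal constants have mainly been obtained when $p$ is much smaller than the sample size, as in~\cite{Ko} for smooth functionals and in~\cite{CLZ} for the log-determinant.

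We consider the unbalanced problem~\cite{LMS} between $a\mu_0$ and $b\mu_1$, where $\mu_i=\N(m_i,\Sigma_i)$ and $a,b>0$:
\begin{equation}\label{eq:uot}
\mathcal U=\inf_{\gamma\ge0}\Bigl\{\int\|x-y\|^2\dd\gamma
+\tau_0\KL(\gamma_0\mid a\mu_0)+\tau_1\KL(\gamma_1\mid b\mu_1)\Bigr\}.
\end{equation}
Its value is an explicit function of a mean term and a covariance action $\A=\A(\Sigma_0,\Sigma_1)$~\cite{Ja,YZ1}. Yang and Zhang~\cite{YZ2} computed high-dimensional limits of the plug-in action for equal penalties, in one-sample and asymptotically free two-sample models. They showed that its bias is of order $p$, and that the plug-in transported mass can tend to zero when the true mass is one. They also observed that the two marginal spectra do not determine $\A$~\cite[Remark~4.16]{YZ2}. This leaves open whether the population action can be recovered for a general noncommuting pair, and with what accuracy. We answer both questions in four steps.

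\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textit{A debiased estimator and its fluctuations.} For all penalties, $\A$ is a signed mixture of logarithms of determinants that have positive unbiased estimators (Theorem~\ref{thm:mixture}). This gives an explicit estimator whose error is of order one at fixed penalties. The error is asymptotically $\N(0,\sigma^2)$, with $\sigma^2$ given by \eqref{eq:sigma} (Theorem~\ref{thm:clt}).
\item \textit{Efficiency at every covariance pair.} No estimator has asymptotic risk below $\sigma^2$ throughout a neighborhood of the pair, however small the neighborhood (Theorem~\ref{thm:local}). In proportional dimension $\sigma^2$ generally exceeds the Cram\'er--Rao bound.
\item \textit{The sharp global risk.} The minimax risk is finite if and only if both samples have size at least $p$, and it has the closed-form asymptotics stated in the abstract (Theorem~\ref{thm:global}).
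\item \textit{Sample complexity.} With unknown means and covariances and a fixed ratio of penalties, the minimax error for the transported mass is of order $\min\{1,p/n+n^{-1/2}\}$ (Theorem~\ref{thm:mass}).
\end{enumerate}

The finite-dimensional formulas of~\cite{YZ1,YZ2} and standard facts on Wishart matrices and Wiener chaos are used without proof. Several techniques are also borrowed. Cycle statistics were used for spectrum estimation in~\cite{KV}, and lognormal limits were obtained from Hoeffding decompositions in~\cite{RW}. Spiked likelihood ratios were analyzed in~\cite{OMH,BM}, and we treat them by the second-moment method of~\cite{Jan95}. To our knowledge, the mixture representation, the estimator, the two-sample efficiency bound, and the variance inequality behind (iii) are new.

The asymptotic results hold uniformly in the covariances and the penalties. In particular they cover the critical scale $\tau_i\asymp p$ of~\cite{YZ2}, and they yield an efficient estimator of $d_B^2$ (Corollary~\ref{cor:bures}). The sampling is Gaussian throughout.

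Section~\ref{sec:form} contains the deterministic identities, and Section~\ref{sec:est} analyzes the estimator. Sections~\ref{sec:local} and~\ref{sec:global} prove local and global optimality. Section~\ref{sec:mass} treats the mass and the balanced limit. Three auxiliary lemmas are proved in the appendices.

\section{Determinantal formulation of Gaussian KL-UOT}\label{sec:form}

By symmetry we assume $\tau_0\ge\tau_1>0$. For $\Sigma_i\succ0$ put
\[
T=\tau_0+\tau_1,\quad w_i=\tau_i/T,\quad r_i=2/\tau_i,\quad
\Omega_i=r_i\Sigma_i,\quad R_i=\Omega_i(I+\Omega_i)^{-1}.
\]
We write $\|\cdot\|$ for operator and Hilbert-space norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

The sample sizes are $n_0,n_1$, and $n=\min(n_0,n_1)$. Fix $\bar c\in(0,1)$. A sequence of problems is \emph{admissible} if $n\to\infty$ and $p\le\bar cn$; the covariances and penalties may vary arbitrarily. A limit that holds along every admissible sequence is therefore uniform in these parameters. Constants $C$ depend at most on $\bar c$. Errors are measured on the scale
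\[
\lambda=\tau_0\min(1,\rho),\qquad \rho=\max_i\|\Omega_i\|.
\]
For a common penalty $\tau$, this is $\lambda=\min(\tau,2\max_i\|\Sigma_i\|)$.

\subsection{Finite-dimensional inputs}

\begin{proposition}[{\cite{YZ1}; \cite[Proposition~2.1, Theorem~2.2]{YZ2}}]\label{prop:input}
One has $\mathcal U=\tau_0a+\tau_1b-Ta^{w_0}b^{w_1}\mathfrak m$, where $\mathfrak m=\exp\{-(\A_{\rm mean}+\A)/T\}$ is the transported mass for $a=b=1$, and
\begin{align}
\A_{\rm mean}&=(m_0-m_1)^\top(I+\Omega_0+\Omega_1)^{-1}(m_0-m_1),\notag\\
\A&=\min_{P_0,P_1\succ0}\Bigl\{d_B^2(P_0,P_1)+\sum_i\tau_i\KL\bigl(\N(0,P_i)\mid\N(0,\Sigma_i)\bigr)\Bigr\}.\label{eq:var}
\end{align}
Let $C_i=\Sigma_i^{-1}+r_iI$, and let $s_1,\dots,s_p>r_1$ be such that the numbers $s_j(s_j-r_1+r_0)$ are the eigenvalues of $C_0C_1$. Then
\[
\A=\sum_i\frac{\tau_i}2\log\det\Sigma_i+\frac{\tau_1-\tau_0}2\log\det C_1
+\sum_j\Bigl\{\frac{\tau_0-\tau_1}2\log s_j+\frac T2\log(s_j-r_1)\Bigr\}.
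\]
\end{proposition}

\subsection{Mixture representation}

For $t\ge0$ and $x=(x_0,x_1)$ define
\[
D_t(x)=\det(I+x_0\Omega_0+x_1\Omega_1+tx_0x_1\Omega_0\Omega_1),\qquad D_\circ(x)=D_0(0,x_1).
\]
The index $u$ ranges over $\{\circ,0\}\cup[1,\infty)$, and we omit the argument $x$ when $x=(1,1)$. Note that
\begin{equation}\label{eq:factor}
D_t=\det(I+\Omega_0)\det(I+\Omega_1)\det\bigl(I+(t-1)R_0R_1\bigr).
\end{equation}
With $t_0=T^2/(4\tau_0\tau_1)\ge1$, set
\[
\varpi(\mathrm dt)=\frac{\sqrt{\tau_0\tau_1}}{2\pi}\frac{\sqrt{t-t_0}}{t(t-1)}\mathbf 1_{t>t_0}\dd t,
\qquad
\nu=\frac T2\delta_0-\frac{\tau_0-\tau_1}2\delta_\circ-\varpi .
\]

\begin{theorem}[Log-determinant mixture]\label{thm:mixture}
The measure $\varpi$ has mass $\tau_1/2$, and
\begin{equation}\label{eq:mixture}
\A=\int\log D_u\,\nu(\mathrm du).
\end{equation}
\end{theorem}

\begin{proof}
In Proposition~\ref{prop:input} write $s_j=r_1+2/\theta_j$, and use $R_i=r_iC_i^{-1}$ and $\Sigma_iC_i=I+\Omega_i$. This gives
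\begin{equation}\label{eq:Phi}
\A=\sum_i\frac{\tau_i}2\log\det(I+\Omega_i)+\sum_j\Phi(z_j),
\end{equation}
where $z_j\in(0,1)$ are the eigenvalues of $R_0R_1$, and $\Phi$ is defined parametrically by
\[
z=\frac{\theta^2}{(\theta+\tau_0)(\theta+\tau_1)},\qquad
\Phi(z)=-\sum_i\frac{\tau_i}2\log\Bigl(1+\frac\theta{\tau_i}\Bigr),\qquad\theta\ge0.
\]
Differentiation gives $z\Phi'(z)=-\theta/2$. Solving the quadratic equation for $\theta$, we get
\[
\Phi'(z)=-\frac{T+Q(z)}{4(1-z)},\qquad Q(z)=\sqrt{(\tau_0-\tau_1)^2+4\tau_0\tau_1/z}.
\]
The substitution $t=t_0+s^2$ shows that
\[
\frac1\pi\int_{t_0}^\infty\frac{\sqrt{t-t_0}}{t(t-y)}\dd t=\frac1{\sqrt{t_0}+\sqrt{t_0-y}},\qquad y\le t_0.
\]
The choice $y=1$ gives the mass of $\varpi$. The choice $y=1-1/z$ gives
\[
\int\frac{t-1}{1+(t-1)z}\,\varpi(\mathrm dt)=\frac{Q(z)-T}{4(1-z)}.
\]
Since $\Phi(0)=0$, it follows that $\Phi(z)=\frac T2\log(1-z)-\int\log(1+(t-1)z)\,\varpi(\mathrm dt)$. Insert this in \eqref{eq:Phi} and apply \eqref{eq:factor}.
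\end{proof}

\subsection{Block contractions and the variance kernel}

Let $\mathcal M$ be the set of complex symmetric $2p\times2p$ matrices $M=(M_{ij})_{i,j\in\{0,1\}}$ such that $\|M\|\le1$, the diagonal blocks are real, and $M_{01}$ is either real or purely imaginary. We say that $M$ has \emph{size at most} $\kappa\in(0,1]$ if $\|M_{00}\|$, $\|M_{11}\|$ and $\|M_{01}\|^2$ are at most $\kappa$. In that case $\|M\|\le2\sqrt\kappa$. Define
\[
K_t=\begin{pmatrix}\Omega_0&\sqrt{1-t}\,\Omega_0^{1/2}\Omega_1^{1/2}\\
\sqrt{1-t}\,\Omega_1^{1/2}\Omega_0^{1/2}&\Omega_1\end{pmatrix},\qquad
K_\circ=0\oplus\Omega_1,\qquad M^u=I-(I+K_u)^{-1}.
\]
For real symmetric $Z=Z_0\oplus Z_1\succ-I$, let $\Sigma^Z$ be the pair $\Sigma_i^{1/2}(I+Z_i)\Sigma_i^{1/2}$, $i=0,1$.

\begin{lemma}\label{lem:block}
Put $\kappa_t=\min(1,\rho+t\rho^2)$ and $\kappa_\circ=\kappa_0$. Then $M^u$ belongs to $\mathcal M$ and has size at most $\kappa_u$, and $\int\kappa_u\,|\nu|(\mathrm du)\le C\lambda$. Moreover, $0\prec M^0_{ii}\preceq M^t_{ii}\prec I$ for $t\ge1$, and
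\begin{equation}\label{eq:ratio}
D_u(\Sigma^Z)/D_u(\Sigma)=\det(I+M^uZ).
\end{equation}
\end{lemma}

\begin{proof}
The Hermitian part of $K_u$ is positive semidefinite. Hence $I+K_u$ is invertible and $\|K_uv\|\le\|(I+K_u)v\|$ for all $v$, which gives $\|M^u\|\le1$. Block inversion yields
\begin{align*}
I-M^t_{00}&=\bigl[I+\Omega_0^{1/2}\{I+(t-1)R_1\}\Omega_0^{1/2}\bigr]^{-1},\\
M^t_{01}&=\sqrt{1-t}\,(I-M^t_{00})\Omega_0^{1/2}\Omega_1^{1/2}(I+\Omega_1)^{-1},
\end{align*}
and symmetrically for $M^t_{11}$. Together with $M^\circ=0\oplus R_1$, these formulas give the size bounds and the ordering. In the variable $t=1+s^2$ we have $\varpi(\mathrm dt)\le\tau_0\dd s/\{\pi(1+s^2)\}$, and $\int_0^\infty\min(\rho^2,s^{-2})\dd s=2\rho$. This proves the integral bound. Finally, a Schur complement and \eqref{eq:factor} give $D_u=\det(I+K_u)$. By Sylvester's identity $D_u(\Sigma^Z)=\det(I+K_u(I+Z))$, which is \eqref{eq:ratio}.
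\end{proof}

Let $p<n$. For $M,M'\in\mathcal M$ define the symmetric $2\times2$ matrix
\[
\Gamma(M,M')_{ij}=\frac{\tr(M_{ij}M'_{ji})}{\sqrt{n_in_j}}.
\]
Since $\|M_{i0}\|_F^2+\|M_{i1}\|_F^2\le p$, its absolute row sums are at most $p/n$, so $\|\Gamma(M,M')\|\le p/n$. With the convention $i_{k+1}=i_1$, put
\[
\Psi_k(M)=\sqrt{\frac2k}\,\Bigl(\bigotimes_{l=1}^kn_{i_l}^{-1/2}M_{i_li_{l+1}}\Bigr)_{i\in\{0,1\}^k},
\qquad \Psi(M)=\bigoplus_{k\ge1}\Psi_k(M).
\]
These tensors are real, because each contains an even number of off-diagonal blocks. For the entrywise inner product,
\begin{equation}\label{eq:kernel}
\ip{\Psi_k(M)}{\Psi_k(M')}=\frac2k\tr\Gamma(M,M')^k,\qquad
\ip{\Psi(M)}{\Psi(M')}=-2\log\det\{I_2-\Gamma(M,M')\}.
\end{equation}
If $M$ has size at most $\kappa$, the diagonal entries of $\Gamma(M,M)$ are at most $\kappa^2$ and the others are at most $\kappa$ in absolute value. For $p\le\bar cn$ this gives
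\begin{equation}\label{eq:decay}
\|\Psi_k(M)\|\le C\kappa\,\bar c^{\,k/2}.
\end{equation}
The variance that governs the estimation problem is
\begin{equation}\label{eq:sigma}
\sigma^2=\Bigl\|\int\Psi(M^u)\,\nu(\mathrm du)\Bigr\|^2
=-2\iint\log\det\{I_2-\Gamma(M^u,M^v)\}\,\nu(\mathrm du)\,\nu(\mathrm dv).
\end{equation}
By Lemma~\ref{lem:block} and \eqref{eq:decay}, $\sigma\le C\lambda$.

The next lemma reduces computations of fixed degree to real positive matrices while keeping track of the size.

\begin{lemma}[Interpolation]\label{lem:interp}
For every $k\ge1$ there is a constant $B_k$ with the following property. If $M\in\mathcal M$ has size at most $\kappa$, there are at most $B_k$ real matrices $0\preceq\Theta_l\preceq I$ and real numbers $|b_l|\le B_k$ such that
\[
\phi(M)=\kappa\sum_lb_l\,\phi(\Theta_l)
\]
for every homogeneous polynomial $\phi$ of degree $k$ that is even in the off-diagonal block.
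\end{lemma}

\begin{proof}
Write $M=\kappa M_{\rm d}+\omega M_{\rm o}$, where $\omega^2=\pm\kappa$ and $M_{\rm d},M_{\rm o}$ are real symmetric contractions that are block diagonal and block off-diagonal, respectively. Let $P(x,y,z)=\phi(xI+yM_{\rm d}+zM_{\rm o})$, and let $P_{jl}$ be its coefficient of $y^jz^{2l}$. Then $\phi(M)=\sum_{j+2l=k}P_{jl}\kappa^j(\pm\kappa)^l$, and $j+l\ge1$ in each term. By Lagrange interpolation, every $P_{jl}$ is a fixed linear combination of the values of $P$ on a fixed grid in $\{|x-\frac12|,|y|,|z|\le\frac16\}$. At these points the argument of $\phi$ lies between $0$ and $I$.
\end{proof}

\section{Debiased determinants}\label{sec:est}

We observe independent matrices $X_i=G_i\Sigma_i^{1/2}$, where $G_i\in\R^{n_i\times p}$ has independent standard Gaussian entries. Let $S_i=X_i^\top X_i$. If the means are unknown, the results of this section apply to the centered scatter matrices, with $n_i-1$ in place of $n_i$.

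\subsection{The estimator}

Assume $p\le n$, and write $(m)_j=m(m-1)\cdots(m-j+1)$. Expand
\[
\det(I+x_0r_0S_0+x_1r_1S_1+tx_0x_1r_0r_1S_0S_1)=\sum_{j,l=0}^pd_{jl}(t)\,x_0^jx_1^l,
\]
and define
\[
\widehat D_t(x)=\sum_{j,l=0}^p\frac{d_{jl}(t)}{(n_0)_j(n_1)_l}\,x_0^jx_1^l,\qquad
\widehat D_\circ(x)=\widehat D_0(0,x_1).
\]
By \eqref{eq:minors} below, this polynomial in $(t,x_0,x_1)$ has nonnegative coefficients and constant term one.

Taking its logarithm leaves a bias of order one, which we remove by a finite-difference Hessian. Let $\Delta_i$ be the forward difference quotient in $x_i$ with step $n^{-1/3}$. Let $\widehat\Gamma_u$ be the $2\times2$ matrix with entries $-(n_in_j)^{-1/2}\Delta_i\Delta_j\log\widehat D_u(1,1)$, after truncating its eigenvalues to $[-p/n,p/n]$. The basic estimator, and for $p<n$ the corrected estimator, are
\begin{equation}\label{eq:estimator}
\widetilde\A=\int\log\widehat D_u\,\nu(\mathrm du),\qquad
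\widehat\A=\widetilde\A-\int\log\det(I_2-\widehat\Gamma_u)\,\nu(\mathrm du).
\end{equation}
The coefficients $d_{jl}$ can be found by interpolation in polynomially many arithmetic operations, and the integrals are one-dimensional.

\subsection{Convex domination}

Put $Y_u=\widehat D_u/D_u$ and $\Pi_i=\det(G_i^\top G_i)/(n_i)_p$. By Bartlett's decomposition, $\Pi_i$ is a product of independent variables $\chi^2_m/m$ with $n_i-p<m\le n_i$.

\begin{lemma}\label{lem:convex}
Let $p\le n$. Then $\E Y_u=1$, and $\E\varphi(Y_u)\le\E\varphi(\Pi_0\Pi_1)$ for every convex $\varphi$ on $(0,\infty)$. The gradient with respect to $(G_0,G_1)$ satisfies
\begin{equation}\label{eq:energy}
\E\|\nabla Y_u\|^2\le\frac{8p}{n-p+3}\,\E\Pi_0^2\,\E\Pi_1^2.
\end{equation}
\end{lemma}

\begin{proof}
For a subspace $E\subset\R^p$ of dimension $j$, let $\Pi_{i,E}$ be the determinant of the compression of $G_i^\top G_i$ to $E$, divided by $(n_i)_j$. Bartlett's decomposition shows that $\Pi_{i,E}$ is the conditional expectation of $\Pi_i$ given the restriction of $G_i$ to $E$.

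Let $A,B\succeq0$. In an orthonormal eigenbasis of $B$, with eigenvalues $\beta_l$, expansion in principal minors gives
\begin{equation}\label{eq:minors}
\det(I+x_0A+x_1B+tx_0x_1AB)
=\sum_{J\subset\{1,\dots,p\}}x_0^{|J|}\det A_{JJ}\prod_{l\in J}(1+tx_1\beta_l)\prod_{l\notin J}(1+x_1\beta_l).
\end{equation}
Take $A=r_0S_0$ and $B=r_1S_1$. Then $\det A_{JJ}/(n_0)_{|J|}=\det(\Omega_0)_{JJ}\,\Pi_{0,E_J}$ for a subspace $E_J$ that depends only on $G_1$. Dividing the coefficient of $x_1^l$ by $(n_1)_l$ preserves nonnegativity. Hence
\[
Y_u=Y'\sum_J\pi_J\,\Pi_{0,E_J},\qquad Y'=\E[Y_u\mid G_1],
\]
where $(\pi_J)$ is a probability vector depending only on $G_1$. The variable $D_uY'$ is obtained from \eqref{eq:minors} with $A=\Omega_0$ by dividing the coefficient of $x_1^l$ by $(n_1)_l$. Expanding this determinant in an eigenbasis of $\Omega_0$ instead shows that $Y'$ is a deterministic convex combination of variables $\Pi_{1,E}$. The first two assertions now follow from Jensen's inequality, applied in $G_0$ and then in $G_1$.

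If $\dim E=j$, then $\|\nabla\Pi_{0,E}\|^2=4\Pi_{0,E}^2\tr W^{-1}$, where $W$ is the compressed Wishart matrix. Weighting its law by $(\det W)^2$ adds four degrees of freedom. Therefore
\[
\E\|\nabla\Pi_{0,E}\|^2=\frac{4j}{n_0-j+3}\,\E\Pi_{0,E}^2\le\frac{4p}{n-p+3}\,\E\Pi_0^2.
\]
Convexity and $\E Y'^2\le\E\Pi_1^2$ bound the gradient in $G_0$ by half the right side of \eqref{eq:energy}. The gradient in $G_1$ is treated symmetrically.
\end{proof}

For fixed $q$ we have $\E(\chi_m^2/m)^q=1+O(1/m)$. Thus $\E Y_u^{-4}$ and $\E\|\nabla Y_u\|^2$ are eventually bounded along admissible sequences. They are bounded by an absolute constant whenever $n\ge20p$.

\subsection{Cycle expansion}

Let $g_{i\alpha}^\top$ be the rows of $G_i$, and put $H_{i\alpha}=g_{i\alpha}g_{i\alpha}^\top-I$. Suppose that a polynomial $F(Z)$ is homogeneous of degree $j\le n_0$ in $Z_0$ and of degree $l\le n_1$ in $Z_1$. Let $U(F)$ be the average of its polarization over all choices of $j$ distinct matrices $H_{0\alpha}$ and $l$ distinct matrices $H_{1\alpha}$. Extend $U$ linearly.

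If the data are drawn from $\Sigma^Z$ and we keep $G_i=X_i\Sigma_i^{-1/2}$, then $U(F)$ has mean $F(Z)$. Under $\Sigma$, the map $U$ sends homogeneous polynomials of degree $k$ into the Wiener chaos of order $2k$.

The statistic $Y_u$ is affine in each $H_{i\alpha}$, because each observation enters the block determinant through a rank-one term. It is also symmetric within each sample. Hence it has the form $U(F)$, and its unbiasedness at every $\Sigma^Z$ identifies $F$ through \eqref{eq:ratio}:
\begin{equation}\label{eq:hoeffding}
Y_u=\sum_{k\ge0}U\bigl(e_k(M^uZ)\bigr).
\end{equation}
Here $e_k$ is the $k$th elementary symmetric function of the eigenvalues. Define the cycle polynomials and statistics
\[
q_k(M)=\tr(MZ)^k,\qquad \xi_k(M)=U(q_k(M)),\qquad
L_m(M)=\sum_{k=1}^m\frac{(-1)^{k-1}}k\,\xi_k(M).
\]
The next two lemmas are proved in Appendix~\ref{app:chaos}.

\begin{lemma}\label{lem:ek}
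For $p\le n$ and $M\in\mathcal M$, one has $\|U(e_k(MZ))\|_8\le(C\|M\|\sqrt{p/n})^k$ with an absolute constant $C$.
\end{lemma}

\begin{lemma}[Asymptotic Wick calculus]\label{lem:wick}
Fix $k_1,\dots,k_m\ge1$. Let $p\le n$ and let $\Theta_1,\dots,\Theta_m\in\mathcal M$ be real. Put
$v_{jl}=2k_j\mathbf 1_{k_j=k_l}\tr\Gamma(\Theta_j,\Theta_l)^{k_j}$. Then, uniformly as $n\to\infty$,
\[
U\Bigl(\prod_jq_{k_j}(\Theta_j)\Bigr)={:}\prod_j\xi_{k_j}(\Theta_j){:}\;+\;O_{L^2}(n^{-1/2}),
\]
where the colons denote the Wick polynomial for the covariance $v$. Consequently, each joint moment of the $\xi_{k_j}(\Theta_j)$ differs by $o(1)$ from that of $\N(0,v)$.
\end{lemma}

By Lemma~\ref{lem:interp} and multilinearity, Lemma~\ref{lem:wick} extends to the polynomials $q_k(M)/\kappa$ for $M\in\mathcal M$ of size at most $\kappa$. It also extends to signed mixtures of these with bounded total variation.

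\begin{proposition}[Logarithmic expansion]\label{prop:log}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item There are absolute constants $C_0\ge20$ and $C$ such that $\|\log Y_u-\xi_1(M^u)\|_2\le Cp/n$ whenever $n\ge C_0p$.
\item Along every admissible sequence, and for every $m\ge2$,
\[
\limsup_n\,\sup_u\;\kappa_u^{-1}\Bigl\|\log Y_u+\tfrac12\|\Psi(M^u)\|^2-L_m(M^u)\Bigr\|_2\le C\bar c^{\,m/2}.
\]
In particular, $\|\log Y_u\|_2\le C\kappa_u$ for all $u$ when $n$ is large.
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $u$. Since $0\le y-1-\log y\le(y-1)^2/y$,
\begin{equation}\label{eq:loglin}
\|\log Y-(Y-1)\|_2\le\|Y-1\|_8^2\,\|Y^{-1}\|_4\le C\|Y-1\|_8^2.
\end{equation}
For $C_0$ large, \eqref{eq:hoeffding} and Lemma~\ref{lem:ek} give $\|Y-1\|_8\le C\sqrt{p/n}$ and $\|Y-1-\xi_1\|_2\le Cp/n$. This proves (i).

For (ii), let $u$ vary with $n$, and pass to a subsequence along which $\kappa$ and $\Gamma(M,M)$ converge.

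Suppose first that $\kappa\to0$. By Lemma~\ref{lem:ek}, the terms with $k\ge3$ in \eqref{eq:hoeffding} sum to $O(\kappa^{3/2})$ in $L^8$. We have $e_1=q_1$ and $e_2=(q_1^2-q_2)/2$. By Lemma~\ref{lem:wick} and hypercontractivity, $\xi_1,\xi_2=O(\kappa)$ and $U(q_1^2)=O(\kappa^2)$ in $L^8$. Hence \eqref{eq:loglin} gives $\|\log Y-L_2(M)\|_2=O(\kappa^{3/2})$. By homogeneity, $\|\xi_k\|_2=O(\|M\|^k)=O(\kappa^{3/2})$ for each fixed $k\ge3$. Since $\|\Psi(M)\|^2=O(\kappa^2)$, the normalized error in (ii) tends to zero.

Suppose next that $\kappa$ has a positive limit, and let $\Gamma$ be the limit of $\Gamma(M,M)$. By Lemma~\ref{lem:wick}, the $\xi_k$ converge jointly in law to independent variables $\zeta_k\sim\N(0,2k\tr\Gamma^k)$. Put $L(z)=\sum_k(-1)^{k-1}z^k\zeta_k/k$. Newton's identities state that
\[
\sum_kz^ke_k(MZ)=\exp\sum_k\frac{(-1)^{k-1}}kz^kq_k(M).
\]
Lemma~\ref{lem:wick} therefore shows that $U(e_k(MZ))$ converges, jointly with the cycle statistics, to the coefficient of $z^k$ in $\exp\{L(z)-\frac12\E L(z)^2\}$. These coefficients are orthogonal and sum in $L^2$ to the value at $z=1$.

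Since $U(e_k(MZ))$ lies in the chaos of order $2k$, \eqref{eq:energy} gives
\[
\sum_k2k\,\|U(e_k(MZ))\|_2^2=\E\|\nabla Y\|^2\le C.
\]
The tails of \eqref{eq:hoeffding} are thus uniformly small, and $Y$ converges jointly to $\exp\{L(1)-\frac12\E L(1)^2\}$. By \eqref{eq:kernel}, $\|\Psi(M)\|^2\to\E L(1)^2$. So the variable in (ii) converges in law to $\sum_{k>m}(-1)^{k-1}\zeta_k/k$. Its fourth moments are bounded, because $\E Y$ and $\E Y^{-1}$ are. Its second moment therefore tends to $\lim\sum_{k>m}\|\Psi_k(M)\|^2$, and \eqref{eq:decay} completes the proof.
\end{proof}

\subsection{Gaussian fluctuations}

\begin{theorem}[Central limit theorem at the population action]\label{thm:clt}
Along every admissible sequence, the quadratic Wasserstein distance between the law of $\widehat\A-\A$ and $\N(0,\sigma^2)$ is $o(\lambda)$. In particular,
\[
\E\widehat\A=\A+o(\lambda),\qquad \E(\widehat\A-\A)^2=\sigma^2+o(\lambda^2).
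\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:ratio} with scalar blocks $Z_i$. At $x=(1,1)$ it gives
\[
\partial_i\partial_j\log D_u=-\tr(M^u_{ij}M^u_{ji})=-\sqrt{n_in_j}\,\Gamma(M^u,M^u)_{ij}.
\]
A third derivative at $x\in[1,3]^2$ is a bounded multiple of $\tr(M_{ij}M_{jl}M_{li})$, where $M$ is formed from the pair $(x_0\Sigma_0,x_1\Sigma_1)$. One of the three blocks is diagonal, so this derivative is $O(p\kappa_u)$. Proposition~\ref{prop:log}, applied to the same rescaled pair, gives $\|\log\widehat D_u(x)-\log D_u(x)\|_2\le C\kappa_u$.

The discretization error in $\widehat\Gamma_u$ is therefore $O(\kappa_un^{-1/3})$, and the random error is $O(\kappa_un^{2/3}/n)$ in $L^2$. Truncating eigenvalues is the Frobenius projection onto a convex set that contains $\Gamma(M^u,M^u)$, and $\log\det(I_2-\cdot)$ is Lipschitz on this set. Hence
\[
\Bigl\|-\log\det(I_2-\widehat\Gamma_u)-\tfrac12\|\Psi(M^u)\|^2\Bigr\|_2\le C\kappa_un^{-1/3}.
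\]
Integrate this bound and Proposition~\ref{prop:log}(ii) against $|\nu|$. By \eqref{eq:mixture} and Lemma~\ref{lem:block},
\[
\limsup_n\;\lambda^{-1}\Bigl\|\widehat\A-\A-\int L_m(M^u)\,\nu(\mathrm du)\Bigr\|_2\le C\bar c^{\,m/2}.
\]
By Lemma~\ref{lem:wick}, each moment of $\lambda^{-1}\int L_m(M^u)\,\nu(\mathrm du)$ differs by $o(1)$ from that of a centered Gaussian with variance $\lambda^{-2}\sum_{k\le m}\|\int\Psi_k(M^u)\,\nu(\mathrm du)\|^2$. This variance is bounded, and by \eqref{eq:decay} it is within $C\bar c^{\,m}$ of $\sigma^2/\lambda^2$. Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\begin{remark}[Comparison with the Cram\'er--Rao bound]\label{rem:cr}
By \eqref{eq:ratio}, $\mathsf G_i=\int M^u_{ii}\,\nu(\mathrm du)$ is the gradient of $Z_i\mapsto\A(\Sigma^Z)$ at zero. The degree-one part of $\sigma^2$ is exactly the Cram\'er--Rao bound
\begin{equation}\label{eq:cr}
\sigma_{\rm CR}^2=\sum_i\frac2{n_i}\|\mathsf G_i\|_F^2=\Var\int\xi_1(M^u)\,\nu(\mathrm du).
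\end{equation}
For $t\ge1$ the block $M^t_{01}$ is imaginary and $\nu$ is negative. Hence the contributions to $\int M^u_{01}\otimes M^u_{10}\,\nu(\mathrm du)$ have nonnegative inner products with one another, and
\[
\sigma^2\ge\sigma_{\rm CR}^2+\frac{T^2}{2n_0n_1}\|M^0_{01}\|_F^4.
\]
The last term stays bounded away from zero if the penalties are fixed, the spectra lie in a compact subset of $(0,\infty)$, and $p/n_i\to c_i>0$. In this setting the Gaussian approximation is nondegenerate even when $\Sigma_0=\Sigma_1$.
\end{remark}

\section{Local efficiency}\label{sec:local}

To prove that the higher-degree terms of $\sigma^2$ are unavoidable, we perturb both populations by random spikes whose directions are correlated with each other. Throughout this section we work along an admissible sequence, fix $0<\eta\le1/4$, and put
\[
\mathsf a=-\lambda^{-1}\int\Psi(-M^u)\,\nu(\mathrm du),\qquad\text{so that}\qquad\|\mathsf a\|=\sigma/\lambda.
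\]

\subsection{Correlated spike priors}

A \emph{list} is a family $\Theta_1,\dots,\Theta_J$ of real $2p\times2p$ matrices with $0\preceq\Theta_j\preceq\eta I/2$. The matrices may depend on $n$, but the length $J$ stays bounded. The \emph{shift} of the list is $h=\frac12\sum_j\Psi(\Theta_j)$.

Draw independent vectors $y_j=(y_{j0},y_{j1})\sim\N(0,\Theta_j)$. Let $V$ have the $2J$ columns $(y_{j0},0)/\sqrt{n_0}$ and $(0,y_{j1})/\sqrt{n_1}$. Then $Z=VV^\top$ is block diagonal. The \emph{prior} of the list is the law of $Z$ conditioned on $\|Z\|\le\eta$. We write $\mathcal L$ for the likelihood ratio of the resulting mixture of the models $\Sigma^Z$ against the model $\Sigma$.

\begin{lemma}\label{lem:spike}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item Under the prior, $\lambda^{-1}\{\A(\Sigma^Z)-\A(\Sigma)\}-\ip{\mathsf a}{h}\to0$ in $L^2$.
\item Consider finitely many lists of fixed lengths, with shifts $h_l$, such that $\Gamma(\Theta,\Theta')$ converges for all their members $\Theta,\Theta'$. Under $\Sigma$, the ratios $\mathcal L_l$ converge jointly in law to $\exp(\Lambda_l-\frac12\E\Lambda_l^2)$, where $(\Lambda_l)$ is centered Gaussian with covariance $\lim\ip{h_l}{h_{l'}}$.
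\end{enumerate}
\end{lemma}

\begin{proof}
For real $\Theta\in\mathcal M$, the entries of $V^\top\Theta V$ are Gaussian quadratic forms with variance $O(1/n)$. Computing their means, we obtain, uniformly in $\Theta$ and in every $L^q$,
\begin{equation}\label{eq:lln}
V^\top\Theta V=\bigoplus_j\Gamma(\Theta,\Theta_j)+o(1).
\end{equation}
The choice $\Theta=I$ shows that $\Pr(\|Z\|\le\eta)\to1$. By Lemma~\ref{lem:interp}, for each fixed $k$,
\[
\tr(M^uZ)^k=\sum_j\tr\Gamma(M^u,\Theta_j)^k+o_{L^2}(\kappa_u).
\]
For $k\ge2$ and $\|Z\|\le\eta$ we also have $|\tr(M^uZ)^k|\le8J\kappa_u\eta^k$. Summing the logarithmic series and using \eqref{eq:kernel} and \eqref{eq:decay} gives
$\log\det(I+M^uZ)=-\ip{\Psi(-M^u)}{h}+o_{L^2}(\kappa_u)$, uniformly in $u$. Integration against $\nu$ proves (i).

For (ii), we first compute the second moment for one list. Let $Z'=V'V'^\top$ be an independent copy of $Z$. A Gaussian integral gives
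\[
\E_\Sigma\mathcal L^2=\E\bigl[e^{S}\bigm|\|Z\|,\|Z'\|\le\eta\bigr],\qquad
S=-\sum_i\frac{n_i}2\log\det(I-Z_iZ_i').
\]
Put $Q=\sum_in_i\tr(Z_iZ_i')=\sum_jy_j^\top Z'y_j$. On the conditioning event, $Q/2\le S\le\min(Q,Q/2+Q^2/n)$. If $\|Z'\|\le\eta$ and $0\le s\le4$, then
\[
\E[e^{sQ/2}\mid V']=\prod_j\det(I-sV'^\top\Theta_jV')^{-1/2},
\]
and this is bounded in terms of $J$. Thus, on the conditioning event, $Q$ is tight and $e^S$ is bounded in $L^2$. We may therefore replace $S$ by $Q/2$. Taking $s=1$ and using \eqref{eq:lln} for $V'$ gives
\begin{equation}\label{eq:second}
\E_\Sigma\mathcal L^2=\prod_{j,j'}\det\{I_2-\Gamma(\Theta_j,\Theta_{j'})\}^{-1/2}+o(1)=e^{\|h\|^2}+o(1).
\end{equation}

Next put
\[
F_m=\sum_j\sum_{k\le m}\frac{q_k(\Theta_j)}{2k},\qquad
\mathcal E_m=U\Bigl(\sum_{s=0}^m\frac{F_m^s}{s!}\Bigr),\qquad
v_m=\lim_n\sum_{j,j'}\sum_{k\le m}\frac{\tr\Gamma(\Theta_j,\Theta_{j'})^k}{2k}.
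\]
By Lemma~\ref{lem:wick}, $U(F_m)$ converges to $\N(0,v_m)$, and $\mathcal E_m$ is asymptotically its truncated Wick exponential. Hence $\E_\Sigma\mathcal E_m^2\to\sum_{s\le m}v_m^s/s!$. By the unbiasedness of $U$, $\E_\Sigma\mathcal L\mathcal E_m$ is the prior mean of $\sum_{s\le m}F_m(Z)^s/s!$. By \eqref{eq:lln} this has the same limit. With \eqref{eq:second}, we obtain
\[
\lim_n\|\mathcal L-\mathcal E_m\|_2^2=e^{\lim\|h\|^2}-\sum_{s\le m}\frac{v_m^s}{s!}.
\]
The right side tends to zero as $m\to\infty$. The statistics $U(F_m)$ of the different lists are asymptotically jointly Gaussian, and (ii) follows.
\end{proof}

\begin{lemma}\label{lem:span}
For every $\varepsilon>0$ there are two lists, with lengths bounded in terms of $\varepsilon,\eta,\bar c$, whose shifts satisfy $\|h^+-h^--\varepsilon\mathsf a\|\le\varepsilon^2$.
\end{lemma}

\begin{proof}
We must approximate $\varepsilon\mathsf a$ by an integer combination of vectors $\frac12\Psi(\Theta)$ with $0\preceq\Theta\preceq\eta I/2$. The number of terms and the coefficients must be bounded independently of $n$.

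By \eqref{eq:decay}, it suffices to treat finitely many degrees $k$. By Lemmas~\ref{lem:block} and~\ref{lem:interp}, the component of $\mathsf a$ of degree $k$ is $\int\Psi_k(\Theta)\,\mu_k(\mathrm d\Theta)$, where $\mu_k$ is a signed measure of bounded total variation on $\{0\preceq\Theta\preceq I\}$. Sampling $N$ points from the normalized measure $|\mu_k|$ approximates this integral with mean squared error $O_k(1/N)$. It remains to approximate one vector $b\Psi_k(\Theta)$ with $b$ bounded.

Since $\Psi(s\Theta)=\bigoplus_ls^l\Psi_l(\Theta)$, we have, uniformly as $s\downarrow0$,
\[
\sum_{j=0}^k(-1)^{k-j}\binom kj\,\tfrac12\Psi(js\Theta)=\tfrac12k!\,s^k\Psi_k(\Theta)+O_k(s^{k+1}).
\]
Multiply by the integer nearest to $2b/(k!s^k)$. The result is $b\Psi_k(\Theta)+O(s)$, and we choose $s\le\eta/(2k)$ small enough.
\end{proof}

\subsection{The local minimax bound}

\begin{theorem}[Efficiency at every covariance pair]\label{thm:local}
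Let $\mathcal B_\eta$ be the set of pairs $\Sigma'$ with $\Sigma_i\preceq\Sigma_i'\preceq(1+\eta)\Sigma_i$ for $i=0,1$. Along every admissible sequence,
\[
\sigma^2-o(\lambda^2)
\le\inf_{\check\A}\sup_{\Sigma'\in\mathcal B_\eta}\E_{\Sigma'}\{\check\A-\A(\Sigma')\}^2
\le\sup_{\Sigma'\in\mathcal B_\eta}\E_{\Sigma'}\{\widehat\A-\A(\Sigma')\}^2
\le\sigma^2+(C\eta+o(1))\lambda^2 .
\]
The infimum is over all estimators, including those that depend on the center $\Sigma$.
\end{theorem}

\begin{proof}
For the lower bound we may pass to a subsequence along which $\|\mathsf a\|\to s>0$. Fix a large $R$ and a small $\varepsilon$. Take the two lists of Lemma~\ref{lem:span}, and put $d=h^+-h^-$ and $N=\lceil R/\varepsilon\rceil$. For $0\le l\le N$, concatenate $l$ copies of the first list and $N-l$ copies of the second. The resulting shift is $h_l=Nh^-+ld$. Along a further subsequence, Lemma~\ref{lem:spike}(ii) applies and $\ip{\mathsf a}{d}$ converges.

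Choose $l$ uniformly, and then draw $Z$ from the $l$th prior, so that $\Sigma^Z\in\mathcal B_\eta$. By Lemma~\ref{lem:spike}(i), the Bayes risk for $\A/\lambda$ differs by $o(1)$ from the Bayes risk for $l\ip{\mathsf a}{d}$. The latter equals
\begin{equation}\label{eq:bayes}
\frac{\ip{\mathsf a}{d}^2}{2(N+1)}\;\E_\Sigma\frac{\sum_{l,l'}(l-l')^2\mathcal L_l\mathcal L_{l'}}{\sum_l\mathcal L_l}.
\end{equation}
By Lemma~\ref{lem:spike}(ii) and Fatou's lemma, the lower limit of \eqref{eq:bayes} is at least the corresponding risk in the limiting Gaussian shift experiment. In that experiment a sufficient statistic has law $\N(l\lim\|d\|,1)$. Its risk is thus $\lim\ip{\mathsf a}{d}^2/\|d\|^2$ times the Bayes risk for a unit-variance normal mean under the uniform prior on $\{l\lim\|d\|:0\le l\le N\}$. As $\varepsilon\to0$, the first factor tends to $s^2$ and the prior tends to the uniform law on $[0,Rs]$. The Bayes risk of this law tends to one as $R\to\infty$. This proves the lower bound.

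For the upper bound, by Theorem~\ref{thm:clt} it suffices to show that $|\sigma^2(\Sigma^Z)-\sigma^2(\Sigma)|\le C\eta\lambda^2$ when $\|Z\|\le\eta$. Put $E=(I+Z)^{1/2}$. Up to a block-diagonal orthogonal conjugation, which leaves $\Gamma$ unchanged, passing to $\Sigma^Z$ replaces $K_u$ by $EK_uE$. It therefore replaces $M^u$ by $E(I+M^uZ)^{-1}M^uE$. The diagonal blocks change by $O(\eta\kappa_u)$, and the off-diagonal blocks by $O(\eta\sqrt{\kappa_u})$. Hence $\det\{I_2-\Gamma(M^u,M^v)\}$ changes by $O(\eta\kappa_u\kappa_v)$. This determinant is at least $(1-\bar c)^2$, so the claim follows from \eqref{eq:sigma}.
\end{proof}

\section{Global minimax risk}\label{sec:global}

\subsection{A universal variance inequality}

For $p<n$, put
\[
\mathsf v=2\log\frac{n_0n_1}{(n_0-p)(n_1-p)},\qquad \sigma_*^2=\frac{\tau_0^2}4\,\mathsf v .
\]
A direct triangle inequality in \eqref{eq:sigma} loses a factor of up to nine. The sharp bound comes from a cancellation between the positive and negative parts of $\nu$.

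\begin{proposition}\label{prop:sharp}
If $p<n$, then $\sigma^2\le\sigma_*^2$ for all $\Sigma_0,\Sigma_1\succ0$.
\end{proposition}

\begin{proof}
Write $\Psi^u=\Psi(M^u)$. For $M\in\mathcal M$ and $\beta=\|M_{01}\|_F^2$ we have $\|M_{ii}\|_F^2\le p-\beta$. Therefore
\[
n_0n_1\det\{I_2-\Gamma(M,M)\}\ge(n_0-p+\beta)(n_1-p+\beta)-\beta^2\ge(n_0-p)(n_1-p),
\]
and so $\|\Psi^u\|^2\le\mathsf v$ for every $u$.

The main step is the inequality
\begin{equation}\label{eq:key}
\ip{\Psi^0}{\Psi^t}\ge\|\Psi^0\|^2,\qquad t\ge1.
\end{equation}
To prove it, write, with real blocks,
\[
M^0=\begin{pmatrix}P&B\\B^\top&Q\end{pmatrix},\qquad
M^t=\begin{pmatrix}P'&\mathrm iN\\\mathrm iN^\top&Q'\end{pmatrix}.
\]
The inverses of $I-M^0$ and $I-M^t$ have the same upper left block $I+\Omega_0$. Equating the two Schur complements gives
\begin{equation}\label{eq:schur}
P'-P=B(I-Q)^{-1}B^\top+N(I-Q')^{-1}N^\top .
\end{equation}
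Since $M^0\succeq0$ and $P\succ0$, we have $B^\top P^{-1}B\preceq Q$. For any real $Y$ and any $J\succ0$, the Cauchy--Schwarz inequality for $P^{-1/2}BJ^{1/2}$ and $P^{1/2}YJ^{-1/2}$ then yields
\[
(\tr B^\top Y)^2\le\tr(QJ)\,\tr(PYJ^{-1}Y^\top).
\]
Apply this with $(Y,J)=(B,I-Q)$ and with $(Y,J)=(N,I-Q')$. As $Q\preceq Q'$, in both cases $\tr(QJ)\le\tr Q-\tr Q^2\le n_1-\tr Q^2$. Adding the two inequalities and using \eqref{eq:schur}, we get
\[
(\tr B^\top B)^2+(\tr B^\top N)^2\le(n_1-\tr Q^2)\,(\tr PP'-\tr P^2).
\]
Since also $\tr QQ'\ge\tr Q^2$, it follows that
\begin{align*}
n_0n_1\det\{I_2-\Gamma(M^0,M^t)\}
&=(n_0-\tr PP')(n_1-\tr QQ')+(\tr B^\top N)^2\\
&\le(n_0-\tr PP')(n_1-\tr Q^2)+(\tr B^\top N)^2\\
&\le(n_0-\tr P^2)(n_1-\tr Q^2)-(\tr B^\top B)^2\\
&=n_0n_1\det\{I_2-\Gamma(M^0,M^0)\}.
\end{align*}
By \eqref{eq:kernel}, this is \eqref{eq:key}.

Expanding the square and using \eqref{eq:key} gives $\|2\Psi^0-\Psi^t\|\le\|\Psi^t\|\le\sqrt{\mathsf v}$. Since $M^1=R_0\oplus R_1$ and $M^\circ=0\oplus R_1$, we have $\ip{\Psi^\circ}{\Psi^1}=\|\Psi^\circ\|^2$, and hence $\|2\Psi^\circ-\Psi^1\|\le\sqrt{\mathsf v}$. The triangle inequality then gives $\|\Psi^0-\Psi^\circ\|\le\sqrt{\mathsf v}$. Finally,
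\[
\int\Psi^u\,\nu(\mathrm du)=\int(2\Psi^0-\Psi^t)\,\varpi(\mathrm dt)+\frac{\tau_0-\tau_1}2(\Psi^0-\Psi^\circ),
\]
and the right side has norm at most $\tau_0\sqrt{\mathsf v}/2$.
\end{proof}

\subsection{The sharp constant}

Let $\psi'$ be the trigamma function, with $\psi'(0)=\infty$, and put $v_i=\sum_{j=0}^{p-1}\psi'\bigl((n_i-j)_+/2\bigr)$. The following lemma is a form of the classical invariance principle for the triangular group~\cite{Ki}. Appendix~\ref{app:logdet} gives a direct proof.

\begin{lemma}\label{lem:logdet}
The supremum of $\E\Var(\log\det\Sigma_i\mid X_i)$ over all priors on $\Sigma_i$ is at least $v_i$.
\end{lemma}

\begin{theorem}[Sharp minimax risk]\label{thm:global}
Let $\mathfrak R=\inf_{\check\A}\sup_{\Sigma_0,\Sigma_1\succ0}\E(\check\A-\A)^2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item For all $p,n_0,n_1$, one has $\mathfrak R\ge\tau_0^2(v_0+v_1)/4$. If $p<n$, this bound is at least $\sigma_*^2$.
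\item The risk $\mathfrak R$ is finite if and only if $n\ge p$.
\item Along every admissible sequence,
\[
\mathfrak R=(1+o(1))\,\frac{\max(\tau_0,\tau_1)^2}2\,\log\frac{n_0n_1}{(n_0-p)(n_1-p)}.
\]
This risk is attained by $\widehat\A$ if $\liminf p/n>0$, and by $\widetilde\A$ if $p/n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Evaluate \eqref{eq:mixture} at the pair $(s^2\Sigma_0,s\Sigma_1)$ and let $s\to\infty$. Then $D_0\sim\det(s^2\Omega_0)$ and $D_\circ\sim\det(s\Omega_1)$. The last factor in \eqref{eq:factor} lies in $[1,t^p]$ and tends to $t^p$. By dominated convergence,
\begin{equation}\label{eq:extreme}
\A(s^2\Sigma_0,s\Sigma_1)=c_s+\frac{\tau_0}2(\log\det\Sigma_0-\log\det\Sigma_1)+o(1),
\end{equation}
where $c_s$ does not depend on the covariances.

Give $\Sigma_0$ and $\Sigma_1$ independent priors. Rescaling the samples by known factors does not change the posterior. A Bayes risk is half the mean squared difference of the target at two conditionally independent posterior draws. By \eqref{eq:extreme} and Fatou's lemma,
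\[
\mathfrak R\ge\frac{\tau_0^2}4\sum_i\E\Var(\log\det\Sigma_i\mid X_i).
\]
Lemma~\ref{lem:logdet} now gives the first bound in (i). The second follows from $\psi'(m/2)\ge2/m+2/m^2\ge2\log\{m/(m-1)\}$ for $m\ge2$.

If $n<p$, the bound in (i) is infinite. If $n\ge p$, use $\log^2y\le C(y+y^{-1/4})$ and $\E\Pi_i^{-1/4}<\infty$. Lemma~\ref{lem:convex} then bounds $\|\log Y_u\|_2$ uniformly in $u$ and $\Sigma$, so $\widetilde\A$ has finite maximal risk. This proves (ii).

For (iii), by passing to subsequences it suffices to treat the two stated cases. If $\liminf p/n>0$, then $\lambda\le\tau_0=O(\sigma_*)$, and the upper bound follows from Theorem~\ref{thm:clt} and Proposition~\ref{prop:sharp}. For the other case, Proposition~\ref{prop:log}(i) and \eqref{eq:cr} give
\begin{equation}\label{eq:basic}
\|\widetilde\A-\A\|_2\le\sigma_{\rm CR}+C\tau_0\,p/n\qquad(n\ge C_0p).
\end{equation}
Here $\sigma_{\rm CR}\le\sigma\le\sigma_*$ and $\sigma_*\ge\tau_0\sqrt{p/(2n)}$. The right side is therefore at most $(1+o(1))\sigma_*$ when $p/n\to0$.
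\end{proof}

\begin{remark}[Confidence intervals]
The quantity $\sigma_*$ involves no unknown parameter. If $\liminf p/n>0$, Theorem~\ref{thm:clt} and Proposition~\ref{prop:sharp} show that the interval $\widehat\A\pm z_{1-\alpha/2}\,\sigma_*$ has asymptotic coverage at least $1-\alpha$, uniformly over all covariance pairs. Here $z_{1-\alpha/2}$ is the standard normal quantile.
\end{remark}

\section{Transported mass and balanced transport}\label{sec:mass}

\subsection{Sample complexity}

We now observe $n_i$ independent draws from $\N(m_i,\Sigma_i)$, with all four parameters unknown and unrestricted. For known input masses, $\mathcal U$ is an affine function of $\mathfrak m$, so it suffices to estimate $\mathfrak m$.

\begin{theorem}[Minimax rate for the transported mass]\label{thm:mass}
Put $\varepsilon_{n,p}=\min\{1,p/n+n^{-1/2}\}$. There are absolute constants $c,C>0$ such that, for all $p,n_0,n_1$ and all penalties,
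\[
c\,w_0w_1\,\varepsilon_{n,p}\le\inf_{\check{\mathfrak m}}\;\sup_{m_0,m_1,\Sigma_0,\Sigma_1}\|\check{\mathfrak m}-\mathfrak m\|_2\le C\varepsilon_{n,p}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Since $0<\mathfrak m\le1$, we may assume that $n'=\lfloor n/4\rfloor\ge C_0p$. Take four disjoint blocks of size $n'$ from each sample. Differences of the first two blocks, divided by $\sqrt2$, give centered samples $X_0,X_1$, from which we form $\widetilde\A$. The other blocks give two independent estimates $\widehat\delta',\widehat\delta''\sim\N(m_0-m_1,(\Sigma_0+\Sigma_1)/n')$.

We first bound the gradient in \eqref{eq:cr}. Freeze the minimizers $P_i$ in \eqref{eq:var}. The resulting function of the covariances dominates $\A$ and touches it at $\Sigma$, so the two gradients agree there. Hence $\mathsf G_i=\frac{\tau_i}2(I-\Sigma_i^{-1/2}P_i\Sigma_i^{-1/2})$. Let $y_j$ be the eigenvalues of $\Sigma_i^{-1}P_i$, and put $\varphi(y)=y-1-\log y$. Then $\A\ge\frac{\tau_i}2\sum_j\varphi(y_j)$. The bound $\varphi(y)\ge(y-1)^2/\{2\max(1,y)\}$ implies $(y-1)^2\le4\varphi(y)+4\varphi(y)^2$. Thus $\|\mathsf G_i\|_F^2\le C(T\A+\A^2)$, and \eqref{eq:basic} gives
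\begin{equation}\label{eq:covmse}
\E(\widetilde\A-\A)^2\le C\Bigl(\frac{T\A+\A^2}n+\frac{T^2p^2}{n^2}\Bigr).
\end{equation}

For the mean term, let $G$ be an auxiliary standard Gaussian $n'\times p$ matrix, and put $X=G+\sqrt{r_0}X_0+\sqrt{r_1}X_1$. The rows of $X$ have covariance $\Xi=I+\Omega_0+\Omega_1$. Define
\[
\widetilde\A_{\rm mean}=(n'-p-1)\,\widehat\delta'^{\top}(X^\top X)^{-1}\widehat\delta''.
\]
Let $y'=\Xi^{-1/2}\widehat\delta'$ and $y''=\Xi^{-1/2}\widehat\delta''$. By the inverse-Wishart moment formulas~\cite{vR}, the conditional mean of $\widetilde\A_{\rm mean}$ given $(y',y'')$ is $y'^\top y''$, and its conditional variance is
\[
\frac{(n'-p+1)(y'^\top y'')^2+(n'-p-1)\|y'\|^2\|y''\|^2}{(n'-p)(n'-p-3)}\le\frac Cn\|y'\|^2\|y''\|^2 .
\]
The vectors $y',y''$ are independent. Their common mean has squared norm $\A_{\rm mean}$, and their covariance is at most $TI/n'$. Hence \eqref{eq:covmse} also holds with $\A_{\rm mean}$ in place of $\A$.

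Put $x=(\A_{\rm mean}+\A)/T$ and $\widetilde x=(\widetilde\A_{\rm mean}+\widetilde\A)_+/T$. We have shown that $\|\widetilde x-x\|_2\le C(1+x)\varepsilon_{n,p}$. By convexity,
\[
|e^{-\widetilde x}-e^{-x}|\le\frac{1-e^{-x}}x\,|\widetilde x-x|\le\frac{2|\widetilde x-x|}{1+x}.
\]
So $e^{-\widetilde x}$ attains the upper bound. Averaging over $G$ removes the randomization.

\emph{Lower bound.} Choose $i$ with $n_i=n$. Take zero means, $\Sigma_{1-i}=sI$, and $\Sigma_i=s(I+\theta vv^\top)$, where $\|v\|=1$ and $0\le\theta\le1$. The action does not depend on $v$ and vanishes at $\theta=0$. The experiment does not depend on $s$, up to rescaling. Arguing as for \eqref{eq:extreme}, we find that as $s\to\infty$,
\[
\A/T\to f(\theta)=\tfrac12\{\log(1+w_{1-i}\theta)-w_{1-i}\log(1+\theta)\}.
\]
On $[0,1]$ we have $0\le f\le1$ and $f'(\theta)\ge w_0w_1\theta/8$.

For fixed $v$, the models $\theta=1$ and $\theta=1-1/(2\sqrt n)$ have bounded $\chi^2$ divergence. Their masses differ by at least a constant times $w_0w_1n^{-1/2}$.

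Next let $\theta^2=\frac14\min(1,p/n)$, and let $v,v'$ be independent and uniform on the sphere. The second moment of the mixture likelihood ratio against $\theta=0$ is
\[
\E(1-\theta^2\ip v{v'}^2)^{-n/2}\le\E e^{n\theta^2\ip v{v'}^2}\le(1-2n\theta^2/p)^{-1/2}\le\sqrt2,
\]
because the even moments of $\ip v{v'}$ are at most those of $\N(0,1/p)$. The two masses differ by at least a constant times $w_0w_1\min(1,p/n)$. Le Cam's two-point bound, applied to each comparison, completes the proof.
\end{proof}

\subsection{The balanced limit}

\begin{corollary}[Efficient Bures--Wasserstein estimation]\label{cor:bures}
Consider an admissible sequence with $\|\Sigma_i\|=O(1)$, and form $\widehat\A$ and $\sigma$ with $\tau_0=\tau_1=pn$. Then Theorems~\ref{thm:clt} and~\ref{thm:local} hold with $d_B^2$ in place of $\A$ and with $1$ in place of $\lambda$. The constants may depend on the bound for $\|\Sigma_i\|$.
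\end{corollary}

\begin{proof}
With $\tau=pn$ we have $\rho=O(1/\tau)$ and $\lambda=O(1)$. In \eqref{eq:Phi}, $\Phi(z)=\tau\log(1-\sqrt z)$. Since $\Omega_i/(1+\rho)\preceq R_i\preceq\Omega_i$, the ordered eigenvalues of $R_0R_1$ and of $\Omega_0\Omega_1$ agree up to factors $1+O(\rho)$. Expanding the logarithms gives $\A=d_B^2+O(\tau p\rho^2)=d_B^2+O(1/n)$, uniformly on bounded sets of covariances.
\end{proof}

\section{Conclusion}

At fixed penalties and with $p/n$ bounded away from one, the bias of order $p$ in plug-in Gaussian KL-UOT can be removed for every pair of covariance matrices. The remaining error is asymptotically Gaussian and of order one. Its variance is optimal at each pair, and its worst case depends only on the two aspect ratios and the larger penalty. The transported mass can be estimated consistently over all Gaussian pairs exactly when $p=o(n)$.

Three questions are not settled here. We do not know whether the lower bound in Theorem~\ref{thm:global}(i) is an equality at finite sample sizes, or whether it is asymptotically sharp when $p/n\to1$. For non-Gaussian observations we expect additional fourth-cumulant terms. Finally, we have not studied the numerical stability of \eqref{eq:estimator}.

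\appendix

\section{Wiener chaos estimates}\label{app:chaos}

We use three standard facts~\cite[Chapters~3 and~5]{Jan97}. For a tensor $f$ with $d$ slots, let $\mathcal I(f)$ be the associated Wick polynomial of a standard Gaussian vector. First, $\|\mathcal I(f)\|_2\le\sqrt{d!}\,\|f\|$. Second, $\|\mathcal I(f)\|_q\le(q-1)^{d/2}\|\mathcal I(f)\|_2$ for $q\ge2$ (hypercontractivity). Third, $\mathcal I(f)\mathcal I(f')$ is the sum, over all partial matchings of slots of $f$ with slots of $f'$, of $\mathcal I$ applied to the corresponding contraction.

\begin{proof}[Proof of Lemma~\ref{lem:ek}]
The entries of $H_{i\alpha}$ on and above the diagonal are uncorrelated, with variances $2$ and $1$. Let $\mathsf Z_0,\mathsf Z_1$ be independent complex symmetric matrices whose entries on and above the diagonal are independent circular Gaussians, with variances $2/n_i$ and $1/n_i$. Let $F$ have bidegree $(j,l)$ and polarization $\widetilde F$. In standardized coordinates,
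\[
\E|U(F)|^2=\frac{j!\,l!}{(n_0)_j(n_1)_l}\|\widetilde F\|^2,\qquad
\E|F(\mathsf Z_0\oplus\mathsf Z_1)|^2=\frac{j!\,l!}{n_0^jn_1^l}\|\widetilde F\|^2 .
\]
Different bidegrees are orthogonal in both settings, and $m^j/(m)_j\le e^j$ for $j\le m$. Hence $\E|U(F)|^2\le e^k\,\E|F(\mathsf Z_0\oplus\mathsf Z_1)|^2$ for $F(Z)=e_k(MZ)$.

Adding independent circular Gaussian entries preserves the conditional mean of a holomorphic polynomial, so it can only increase the second moment. We may therefore replace $\mathsf Z_0\oplus\mathsf Z_1$ by a full $2p\times2p$ symmetric matrix $\mathsf Z$ with variances $2/n$ and $1/n$. The law of $\mathsf Z$ is invariant under unitary congruence. By Takagi's factorization we may then assume that $M$ is diagonal, with entries $\mu_s\in[0,\|M\|]$. In this case
\[
e_k(M\mathsf Z)=\sum_{|J|=k}\det\mathsf Z_{JJ}\prod_{s\in J}\mu_s .
\]
The terms are orthogonal, by invariance under diagonal unitary congruence. In $\E|\det\mathsf Z_{JJ}|^2$, each cycle of a permutation contributes a factor $2$. For lengths one and two this comes from the Gaussian moments, and for longer cycles from the two orientations. Thus $\E|\det\mathsf Z_{JJ}|^2=n^{-k}\sum_{\pi\in\mathfrak S_k}2^{\#\mathrm{cycles}(\pi)}=(k+1)!/n^k$, and
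\[
\|U(e_k(MZ))\|_2^2\le(k+1)\bigl(2e\|M\|^2p/n\bigr)^k .
\]
Passing to $L^8$ by hypercontractivity costs a factor $7^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wick}]
Index the entries of $(G_0,G_1)$ by an observation and a coordinate. Write
\[
q_k(\Theta)=\sum_{i\in\{0,1\}^k}\tr(Z_{i_1}\Theta_{i_1i_2}\cdots Z_{i_k}\Theta_{i_ki_1}).
\]
For each $i$, place $2k$ slots on a cycle with two alternating kinds of edges. The $l$th \emph{observation edge} carries the matrix $\sqrt n\,I_{n_{i_l}}/n_{i_l}$ in the observation indices of its two slots. The $l$th \emph{matrix edge} carries $\Theta_{i_li_{l+1}}/\sqrt n$ in the coordinate indices. Let $f$ be the sum over $i$ of the tensor products of these $2k$ matrices.

Every edge matrix has Frobenius norm at most $1$ and operator norm at most $n^{-1/2}$. Hence $\|f\|=O(1)$. Any division of the slots into two nonempty groups cuts at least two edges. So $f$, regarded as an operator from one group to the other, has norm $O(1/n)$.

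Let $f_j$ be the tensor of $q_{k_j}(\Theta_j)$. Products of entries of the $H_{i\alpha}$ for distinct observations are Wick products. Thus $U(\prod_jq_{k_j}(\Theta_j))=\mathcal I(\tilde f)$, where $\tilde f$ is obtained from $f_1\otimes\cdots\otimes f_m$ by deleting the entries in which two observation edges use the same observation, and multiplying the others by $1+O(1/n)$. The deleted entries carry a fraction $O(1/n)$ of the squared norm. Therefore
\begin{equation}\label{eq:UI}
U\Bigl(\prod_jq_{k_j}(\Theta_j)\Bigr)=\mathcal I(f_1\otimes\cdots\otimes f_m)+O_{L^2}(n^{-1/2}).
\end{equation}

We next compute covariances. Different degrees are orthogonal. The quantity $\E\,\xi_k(\Theta)\xi_k(\Theta')$ is a sum over bijections between the slots of two cycles. The observations on each cycle are distinct, so only bijections that map observation edges to observation edges contribute. For each $i$, such a bijection contributes $(1+O(1/n))\prod_ln_{i_l}^{-1}$ times a product of at most $k$ traces of products of blocks. Each trace is bounded by $p$. There are $k$ traces exactly when matrix edges are also mapped to matrix edges. This happens for the $2k$ rotations and reflections, and after summation over $i$ each of them gives $\tr\Gamma(\Theta,\Theta')^k+O(1/n)$. All other terms are $O(1/n)$. With \eqref{eq:UI}, this gives $\E\,\mathcal I(f_j)\mathcal I(f_l)=v_{jl}+O(n^{-1/2})$.

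Now apply the product formula to $\mathcal I(f_1)\,\mathcal I(f_2\otimes\cdots\otimes f_m)$. Consider a matching that is nonempty and is not a bijection between the slots of $f_1$ and those of a single $f_j$. It joins $f_1$ to some $f_j$ along a nonempty set of slots that is a proper subset for at least one of the two tensors. That contraction has norm $O(1/n)$, and the remaining contractions multiply the norm by $O(1)$. Hence, up to $O_{L^2}(n^{-1/2})$,
\[
\mathcal I(f_1\otimes\cdots\otimes f_m)=\mathcal I(f_1)\,\mathcal I(f_2\otimes\cdots\otimes f_m)
-\sum_{j\ge2}v_{1j}\,\mathcal I\Bigl(\bigotimes_{l\ne1,j}f_l\Bigr).
\]
This is the recursion that defines Wick polynomials. Induction on $m$, hypercontractivity, and \eqref{eq:UI} prove the first assertion. The left side of \eqref{eq:UI} has mean zero, so every nonconstant Wick monomial in the cycle statistics has mean $o(1)$. This is equivalent to the assertion about moments.
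\end{proof}

\section{Least favorable priors for the log-determinant}\label{app:logdet}

\begin{proof}[Proof of Lemma~\ref{lem:logdet}]
Parametrize $\Sigma_i$ by successive regressions. For $0\le j<p$, given the first $j$ columns $X_{(j)}$ of $X_i$, the next column has law $\N(X_{(j)}\beta_j,s_jI)$. Then $\log\det\Sigma_i=\sum_j\log s_j$. Take independent priors $1/s_j\sim\operatorname{Gamma}(\varepsilon,1)$ and $\beta_j\sim\N(0,b_jI)$. The prior and the likelihood both factor over $j$, so the posterior variances of the $\log s_j$ add.

Condition on $X_{(j)}$ and $s_j$. The next column then has two independent Gaussian components. The first is orthogonal to the range of $X_{(j)}$ and has covariance $s_jI$ in dimension $(n_i-j)_+$. The second lies in that range and has covariance $s_jI+b_jX_{(j)}X_{(j)}^\top$ there. After division by $\sqrt{b_j}$, the density of the second component converges pointwise, as $b_j\to\infty$, to a positive limit that does not depend on $s_j$.

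Write the expected posterior variance as a double integral, as in \eqref{eq:bayes}. By Fatou's lemma, its lower limit is at least the expected posterior variance given the first component alone. That posterior makes $1/s_j$ a Gamma variable with shape $\varepsilon+(n_i-j)_+/2$. The posterior variance of $\log s_j$ is then $\psi'(\varepsilon+(n_i-j)_+/2)$.

The $j$th term of the sum does not depend on $b_l$ for $l>j$. We may therefore choose $b_1,b_2,\dots$ large in succession. Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{TC} M. Tiomoko and R. Couillet. Random matrix-improved estimation of the Wasserstein distance between two centered Gaussian distributions. In \emph{Proc. 27th EUSIPCO}, 2019. arXiv:1903.03447.
\bibitem{CLTZ} Z. Chen, J. Li, K. Tian, and Y. Zhu. Sample-optimal estimation of the Fr\'echet Inception Distance. arXiv:2610.07114, 2026.
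\bibitem{Od} L. Odunlami. Unbiased estimation of the Fr\'echet Inception Distance between Gaussian feature distributions. arXiv:2612.19971, 2026.
\bibitem{CTZM} R. Couillet, M. Tiomoko, S. Zozor, and E. Moisan. Random matrix-improved estimation of covariance matrix distances. \emph{J. Multivariate Anal.}, 174:104531, 2019.
\bibitem{PMG} R. Pereira, X. Mestre, and D. Gregoratti. Consistent estimation of a class of distances between covariance matrices. \emph{IEEE Trans. Inform. Theory}, 70, 2024.
\bibitem{Ko} V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.}, 23:765--843, 2021.
\bibitem{CLZ} T. T. Cai, T. Liang, and H. H. Zhou. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. \emph{J. Multivariate Anal.}, 137:161--172, 2015.
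\bibitem{LMS} M. Liero, A. Mielke, and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.}, 211:969--1117, 2018.
\bibitem{Ja} H. Janati. \emph{Advances in optimal transport and applications to neuroscience}. PhD thesis, Institut Polytechnique de Paris, 2021.
\bibitem{YZ1} J. Yang and Y. Zhang. Closed forms for Gaussian Kullback--Leibler unbalanced optimal transport without coupling entropy. arXiv:2605.02497, 2026.
\bibitem{YZ2} J. Yang and Y. Zhang. High-dimensional spectral limits for Gaussian KL-unbalanced optimal transport. arXiv:2608.26693, 2026.
\bibitem{KV} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.}, 45:2218--2247, 2017.
\bibitem{RW} G. A. Rempa{\l}a and J. Weso{\l}owski. \emph{Symmetric Functionals on Random Matrices and Random Matchings Problems}. Springer, 2008.
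\bibitem{OMH} A. Onatski, M. J. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.}, 41:1204--1231, 2013.
\bibitem{BM} D. Banerjee and Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567, 2018.
\bibitem{Jan95} S. Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.}, 4:369--405, 1995.
\bibitem{Ki} J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.}, 28:573--601, 1957.
\bibitem{vR} D. von Rosen. Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.}, 15:97--109, 1988.
\bibitem{Jan97} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\end{thebibliography}

\end{document}
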